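# A Short Proof of the Characterization of Optimal Policies in Partially Observable Markov Decision Problems with Vector-valued Criteria

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Furukawa [4], [5] described the optimal policies of a discounted Markov decision problem with vector-valued criteria through the fixed points of a multi-valued operator. Ichikawa [7] carried this theory from countable state spaces to partially observable chains. His main theorem [7, Theorem 2.3] says that a stationary policy is optimal exactly when its cost is a minimal fixed point. Later, Henig [6] gave conditions for a Pareto optimal stationary policy to exist, and Kurano et al. [9] obtained a similar characterization for fuzzy models. Feinstein et al. [3] have recently applied Tarski's theorem, for finite state spaces, to a different operator, which acts on sets of cost functions.

The difficult part of Ichikawa's theorem is to find a fixed point below a given cost. In [7] this is approached through a sequence of improved policies, a diagonal subsequence, a passage to the limit and an $\varepsilon/3$ argument. In this note we replace all of these by two short lemmas on the functions $f$ which satisfy $L_\delta f\le f$ for some policy $\delta$. We obtain the theorem with no added hypothesis, together with the existence of a fixed point and of an optimal policy below any given policy. No result of [7] is used. In the final remarks we show that the limit taken in [7] need not be a fixed point, so our argument also closes a gap in the original proof.

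The idea of minimizing over the solutions of an inequality is that of Knaster and Tarski [11]. For versions in partially ordered sets see [1], [2], and for multi-valued mappings see Smithson [10] and the corrected proof by Kono and Voorneveld [8]. The change at a single point in Lemma 2.2 and the closing comparison in Theorem 2.2 are adapted from [7].

**2. The model.** We keep the setting of [7]. There are $N$ hidden states, a finite set $S$ of signals and a finite set $U$ of controls. A control $u$ has a transition matrix $P^u\in R^{N\times N}$, a cost matrix $Q^u\in R^{N\times p}$ and diagonal matrices $R^u_s$, $s\in S$. The $i$-th diagonal entry of $R^u_s$ is the probability of the signal $s$ when the new state is $i$. Let $X$ be the set of probability row vectors in $R^N$, and let $\mathbf 1$ be the column of ones. When $u$ is applied at $x\in X$, the probability of $s$ and the resulting distribution are

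$$\{s|x,u\}=xP^uR^u_s\mathbf 1,\qquad T(x|s,u)=\frac{xP^uR^u_s}{\{s|x,u\}} .$$

Signals of probability zero are omitted throughout.

A stationary policy is an arbitrary mapping $\delta:X\to U$, and $\Delta$ is the set of these. For a fixed $0<\beta<1$ the cost of $\delta$ is

$$C_\delta(x_0)=E_{x_0}\sum_{t=0}^\infty\beta^t x_tQ^{\delta(x_t)},\qquad x_{t+1}=T(x_t|s_t,\delta(x_t)).$$

Given $x_0$, each $x_t$ takes finitely many values, so no question of measurability arises. Vectors are ordered componentwise and functions pointwise. An element of an ordered set is *minimal* if no other element of the set lies below it.

<u>Definition 2.1</u> [7]. A policy $\delta_*\in\Delta$ is *optimal* if $C_{\delta_*}$ is minimal in $\{C_\delta:\delta\in\Delta\}$.

For bounded $f:X\to R^p$ put

$$(L_uf)(x)=xQ^u+\beta\sum_s\{s|x,u\}\,f(T(x|s,u)),\qquad (L_\delta f)(x)=(L_{\delta(x)}f)(x),$$

and let $(L_*f)(x)$ be the set of minimal points of $\{(L_uf)(x):u\in U\}$.

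<u>Definition 2.2</u> [4], [7]. A bounded function $f$ is a *fixed point* of $L_*$ if $f(x)\in(L_*f)(x)$ for all $x\in X$. A *minimal fixed point* is a minimal element of the set of fixed points.

Choose $c$ so that all entries of all $Q^u$ have absolute value at most $(1-\beta)c$, and let $D$ be the set of functions $X\to[-c,c]^p$. We need three elementary facts.

(a) If $f\le g$, then $L_uf\le L_ug$.

(b) $D$ contains every $C_\delta$, and every $L_u$ maps $D$ into itself.

(c) $C_\delta$ is the only bounded solution of $f=L_\delta f$.

Facts (a) and (b) follow from the choice of $c$ and from the weights $\{s|x,u\}$ being nonnegative with sum one. For (c), conditioning on the first signal shows that $C_\delta$ is a solution, and any two bounded solutions satisfy $\|f-g\|\le\beta\|f-g\|$ in the sup norm.

Our two lemmas concern the set

$$F=\{f\in D:\ \text{for each }x\in X\text{ there is }u\in U\text{ with }(L_uf)(x)\le f(x)\}.$$

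By (b) and (c), $F$ contains every cost $C_\delta$.

**Lemma 2.1.** Every $g\in F$ lies above a minimal element of $F$.

*Proof.* Let $G$ be a nonempty totally ordered subset of $F$, and let $h\in D$ be its infimum, taken at each point and in each component. Fix $x$ and consider the sets

$$U_f=\{u\in U:(L_uh)(x)\le f(x)\},\qquad f\in G.$$

They are nonempty, because $f\in F$ and $L_uh\le L_uf$. They are also finite and nested, so some $u$ belongs to all of them. For this $u$ we have $(L_uh)(x)\le h(x)$. Hence $h\in F$, and Zorn's lemma applied to $\{f\in F:f\le g\}$ gives the assertion. ∎

**Lemma 2.2.** Every minimal element $f$ of $F$ is a fixed point of $L_*$.

*Proof.* Fix $x$, and let $u$ be any control with $(L_uf)(x)\le f(x)$. There is at least one, so it suffices to show that equality must hold. Define $g\in D$ by

$$g(x)=(L_uf)(x),\qquad g(y)=f(y)\quad(y\ne x).$$

Then $g\le f$, so $(L_ug)(x)\le(L_uf)(x)=g(x)$. For $y\neq x$ some control $v$ gives $(L_vg)(y)\le(L_vf)(y)\le f(y)=g(y)$. Thus $g\in F$, and minimality yields $g=f$, that is, $(L_uf)(x)=f(x)$. ∎

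<u>Policy improvement.</u> The lemmas lead from an arbitrary policy directly to an optimal one.

**Theorem 2.1.** Every fixed point of $L_*$ is the cost of a stationary policy. For every $\delta\in\Delta$ there is an optimal $\sigma\in\Delta$ such that $C_\sigma\le C_\delta$ and $C_\sigma$ is a fixed point of $L_*$. In particular, fixed points and optimal policies exist.

*Proof.* If $f$ is a fixed point, choose for each $x$ a control $\sigma(x)$ with $f(x)=(L_{\sigma(x)}f)(x)$. Then $f=C_\sigma$ by (c).

Given $\delta$, Lemma 2.1 provides a minimal element $f\le C_\delta$ of $F$. By Lemma 2.2 it is a fixed point, hence a cost $C_\sigma$. Since $F$ contains all costs, $\sigma$ is optimal. ∎

<u>Characterization of an optimal policy.</u> We can now prove the main theorem of [7].

**Theorem 2.2.** For $\delta_*\in\Delta$ to be optimal, it is necessary and sufficient that $C_{\delta_*}$ be a minimal fixed point of $L_*$.

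*Proof.* Suppose that $\delta_*$ is optimal. Theorem 2.1 gives a fixed point $C_\sigma\le C_{\delta_*}$, and optimality forces equality. So $C_{\delta_*}$ is a fixed point. It is minimal among costs and all fixed points are costs, so it is a minimal fixed point.

Now let $C_{\delta_*}$ be a minimal fixed point, and let $C_\delta\le C_{\delta_*}$. Theorem 2.1 gives a fixed point $C_\sigma\le C_\delta\le C_{\delta_*}$. By minimality $C_\sigma=C_{\delta_*}$, and therefore $C_\delta=C_{\delta_*}$. ∎

<u>Final remarks.</u> The proof is now complete. It relies on Zorn's lemma and gives no algorithm, so it is natural to ask whether the sequential construction of [7] could serve instead. That construction takes policies $\delta_n$ with

$$(L_{\delta_{n+1}}C_{\delta_n})(x)\in(L_*C_{\delta_n})(x)\quad(x\in X),\qquad C_{\delta_{n+1}}\le L_{\delta_{n+1}}C_{\delta_n}\le C_{\delta_n}.\tag{2.1}$$

Such a sequence exists for every $\delta_0$. One lets $\delta_{n+1}(x)$ select a point of $(L_*C_{\delta_n})(x)$ below $C_{\delta_n}(x)$, and iterating the monotone contraction $L_{\delta_{n+1}}$ gives the remaining inequality. Besides the existence of a fixed point, which we proved above, [7, Theorem 2.2] asserts that $C_\infty=\lim C_{\delta_n}$ is one. The sufficiency part of [7, Theorem 2.3] is deduced from this further assertion, which is false in general.

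*Example.* Let $N=3$, $S=U=\{1,2\}$, $p=2$ and $\beta=\frac12$. Take $P^1=R^1_1=I$, $R^1_2=0$, $R^2_1=\mathrm{diag}(1,0,0)$, $R^2_2=\mathrm{diag}(0,1,1)$, and

$$P^2=\frac14\begin{pmatrix}2&1&1\\2&1&1\\2&0&2\end{pmatrix},\qquad Q^1=\frac12\begin{pmatrix}1&1\\1&1\\0&1\end{pmatrix},\qquad Q^2=0 .$$

Let $\theta\in[0,1)$ stand for the distribution $(0,\theta,1-\theta)$, and let $\theta=1$ stand for $(1,0,0)$. For $0\le\theta\le1$ we then have

$$(L_1f)(\theta)=\tfrac12(\theta,1)+\tfrac12f(\theta),\qquad (L_2f)(\theta)=\tfrac14f(1)+\tfrac14f(\theta/2).$$

Take any sequence (2.1) with $\delta_0\equiv1$, and write $C_{\delta_n}(\theta)=(a_n(\theta),b_n(\theta))$. Whenever $\delta_n(\theta)=1$ we have $C_{\delta_n}(\theta)=(\theta,1)$. The costs are nonnegative and decrease with $n$, so $a_n$ and $b_n$ take values in $[0,1]$.

We claim first that $a_n\le2^{-n}$. The second component of $(L_2C_{\delta_n})(\theta)$ is at most $\frac12$, while that of $(L_1C_{\delta_n})(\theta)$ is at least $\frac12$. So the latter vector can be minimal only if its first component does not exceed that of the former. Whichever control is selected, (2.1) gives $a_{n+1}(\theta)\le\frac14a_n(1)+\frac14a_n(\theta/2)$, and the claim follows by induction.

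We claim next that each $\delta_n$ equals $1$ on some interval $[0,\varepsilon_n)$ with $\varepsilon_n>0$. This is true for $n=0$. Assume it for $n$, and let $k\ge0$ be the least integer with $\delta_n(2^{-k})=1$. Control 2 is used at $2^{-j}$ for $0\le j<k$, so

$$a_n(1)\ge4^{-k}a_n(2^{-k})=8^{-k}>0 .$$

For $0\le\theta<\min\{\varepsilon_n,\frac14a_n(1)\}$, the first component of $(L_2C_{\delta_n})(\theta)$ exceeds $\theta=a_n(\theta)$. Hence (2.1) forces $\delta_{n+1}(\theta)=1$, which proves the claim.

The two claims give

$$C_\infty(0)=(0,1),\qquad (L_2C_\infty)(0)\le(0,\tfrac12),$$

so $C_\infty$ is not a fixed point of $L_*$. ∎

In the example, control 2 at $\theta=0$ is worse in the first component at every finite stage and becomes an improvement only in the limit. Step (2.7) of [7] overlooks this possibility. What remains true in general is that $C_\infty\in F$, by the proof of Lemma 2.1, so that the cost of some optimal policy lies below $C_\infty$.

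## References

[1] S. Abian and A. B. Brown, A theorem on partially ordered sets, with applications to fixed point theorems, Canad. J. Math., 13, 1961, pp. 78–82.

[2] R. Espínola and A. Wiśnicki, The Knaster–Tarski theorem versus monotone nonexpansive mappings, arXiv:1705.07601, 2017.

[3] Z. Feinstein, G. Kováčová, A. Neufeld and B. Rudloff, Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective, arXiv:2611.12663, 2026.

[4] N. Furukawa, Vector-valued Markovian decision processes with countable state space, 1978 (as cited in [7]).

[5] N. Furukawa, Characterization of optimal policies in vector-valued Markovian decision processes, Math. Oper. Res., 5, 1980, pp. 271–279.

[6] M. I. Henig, Vector-valued dynamic programming, SIAM J. Control Optim., 21, 1983, pp. 490–499.

[7] A. Ichikawa, Partially observable Markov decision problems with vector-valued criteria, RIMS Kôkyûroku, 358, 1979, pp. 125–133.

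[8] H. Kono and M. Voorneveld, On Smithson's fixed point theorem for order preserving multifunctions, Economics Letters, 263, 2026, 112917.

[9] M. Kurano, M. Yasuda, J. Nakagami and Y. Yoshida, A fuzzy treatment of uncertain Markov decision processes, RIMS Kôkyûroku, 1114, 1999.

[10] R. E. Smithson, Fixed points of order preserving multifunctions, Proc. Amer. Math. Soc., 28, 1971, pp. 304–310.

[11] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, Pacific J. Math., 5, 1955, pp. 285–309.
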